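# BOUNDED INFLUENCE IN ADDITIVE REGRESSION: A SHARP SPECTRAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

*Abstract*: Least squares separates the components of an additive model as soon as the bottom $\lambda$ of the nonlinear correlation spectrum of the regressors is positive. We show that this condition also guarantees estimation with bounded influence for two regressors, but not for three or more. Let $\Lambda$ be the top of the spectrum and $\varepsilon$ the proportion of outliers. If $\lambda>0$ and $\Lambda-\lambda\le2$, then in any fixed dimension every bounded contrast of a component can be estimated with bounded influence, at the minimax rate $n^{-1/2}+\varepsilon$. The constant 2 is sharp. For any wider interval with left end in $(0,1)$ and any $\gamma>1/2$, some design of sufficiently high dimension has its spectrum in that interval and forces, for some bounded contrast, an error of order at least $\varepsilon^\gamma$. For three Student regressors with $p\in(1,2)$ degrees of freedom, one being the sum of the others, we exhibit a contrast with exact rate $n^{-1/2}+\varepsilon^{1/p}$ when $\varepsilon\ge n^{-2/3}$. The upper bounds are attained by a convex procedure that does not know the design. We assume independent observations, components in a ball of bounded variation, and symmetric errors independent of the regressors. Lower bounds are for normal errors.

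*Short Running Title.* Bounded Influence in Additive Regression

*Key words and phrases*: Cheeger inequality, concurvity, gross error model, influence function, M estimator, marginal integration, minimax rate.

## 1. Introduction

Nonparametric regression loses accuracy quickly as regressors are added, and the additive model is the usual remedy, see Stone (1985). It describes a response $Y$ in terms of $\mathbf X=(X_1,\dots,X_d)$, $d\ge2$, by

$$Y=S_m(\mathbf X)+e,\qquad S_m(\mathbf x)=\sum_{\alpha=1}^d m_\alpha(x_\alpha).\tag{1}$$

The components can be estimated by marginal integration (Tjøstheim and Auestad 1994, Linton and Nielsen 1995) or by smooth backfitting (Mammen, Linton and Nielsen 1999). How well they can be told apart depends on the law $P$ of $\mathbf X$, called the design, through the best constants in

$$\lambda\sum_\alpha \operatorname{Var}g_\alpha(X_\alpha)\le \operatorname{Var}S_g(\mathbf X)\le\Lambda\sum_\alpha \operatorname{Var}g_\alpha(X_\alpha).\tag{2}$$

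These constants are studied by Donnell, Buja and Stuetzle (1994) and Guo and Zhang (2022). The condition $\lambda>0$ expresses the absence of concurvity.

The robust theory of components rests on much stronger conditions. Bianco and Boente (1998) require an independence assumption on the regressors. Tamine, Härdle and Yang (2002) allow dependence and show that marginal integration of a local M estimator has a bounded smoothed influence function, provided the joint density is smooth and bounded away from zero. Boente and Martínez (2017) need such a lower bound on a product set. Without outliers, recent minimax results for dependent designs also assume density bounds (Ferrere, Gamboa and Loubes 2026). Minimax theory with outliers (Gao 2020, Li and Neykov 2026) concerns the regression function as a whole. For uniformly bounded classes, the bound of Li and Neykov combined with (2) gives a contamination error $\sqrt\varepsilon$ for a component, whereas bounded influence corresponds to an error of order $\varepsilon$.

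Our first aim is to determine how much dependence bounded influence can tolerate. One might expect that whatever least squares estimates with finite variance can also be estimated with bounded influence, after a suitable downweighting. We prove this when $\lambda>0$ and $\Lambda-\lambda\le2$, with no assumption on densities, and we prove that 2 cannot be replaced by a larger number. Beyond this threshold, dependence can change the exponent of $\varepsilon$ in the minimax rate, although without outliers it changes only a constant.

The main tool is an inequality stating that (2) survives truncation. For $d=2$ it is essentially Cheeger's inequality for reversible chains (Lawler and Sokal 1988); see also the moment inequalities of Bryc and Smoleński (1993). Analogues of Cheeger's inequality for relations with more than two terms are known to fail for simplicial complexes (Gundert and Wagner 2016). To our knowledge the criterion for $d\ge3$, its sharpness and the statistical consequences are new.

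Our second aim is an estimator that achieves what the design allows without knowing it. We combine a one-step M estimator with balancing weights in the manner of Hirshberg and Wager (2021), and penalize the largest weight. For every design it attains the minimax rate when $\varepsilon\ge n^{-2/3}$ is given. Under the spectral condition, $\varepsilon$ may be arbitrary and unknown. The description of risk by a modulus of continuity follows Donoho (1994) and Chen, Gao and Ren (2016). Unlike Tamine, Härdle and Yang, we do not treat mixing samples or heteroscedastic errors.

Section 2 gives the criterion and its sharpness, section 3 the estimator and the minimax rates, and section 4 two examples. The proofs are in the Appendix.

## 2. Influence functions under dependent regressors

### 2.1 Contrasts and their weights

Write $\|\cdot\|_q$ for the norm of $L^q(P)$ and $P_\alpha$ for the law of $X_\alpha$, assumed nondegenerate. Components are defined up to constants, so we estimate *contrasts*

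$$\theta(m)=\int m_\alpha\,d\nu,$$

where $\nu\neq0$ is a known finite signed measure of total mass zero. The contrast is *bounded* if $d\nu=w\,dP_\alpha$ with $w$ bounded. An example is the difference between the averages of $m_\alpha(X_\alpha)$ over two sets of positive probability.

A *weight* for a bounded contrast is a function $\omega\in L^2(P)$ such that $E(\omega S_g)=\theta(g)$ for all bounded $g$. Equivalently,

$$E(\omega\mid X_\alpha)=w(X_\alpha),\qquad E(\omega\mid X_\beta)=0\quad(\beta\ne\alpha).\tag{3}$$

A weight and a score $\Psi$ give the influence function $\omega(\mathbf x)\Psi\{y-S_m(\mathbf x)\}/E\Psi'(e)$. Marginal integration corresponds to the choice $\omega(\mathbf x)=w(x_\alpha)f(x_\alpha)f(\mathbf x_{(-\alpha)})/f(\mathbf x)$, where $f$ denotes the relevant densities.

Conversely, take standard normal errors and let $\phi$ be the influence function of any regular asymptotically linear estimator. Then $E(\phi\,eS_g)=\theta(g)$ (Newey 1990, Theorem 2.2), so $E(\phi e\mid\mathbf X)$ is a weight, and it is bounded if $\phi$ is. The question is therefore whether (3) has a bounded solution.

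Let $\mathcal G$ be the set of $g=(g_1,\dots,g_d)$ with right-continuous components satisfying $\sup|g_\beta|+\mathrm{TV}(g_\beta)\le1$, where TV is total variation. For $\kappa,\delta\ge0$ define

$$\Omega(\kappa,\delta)=\sup\{\theta(g):\ g\in\mathcal G,\ S_g=u+v,\ \|u\|_1\le\kappa,\ \|v\|_2\le\delta\}.$$

Here $u$ and $v$ need not be additive. Outliers can hide the part $u$, and noise can hide the part $v$. Any bounded weight gives

$$\Omega(\kappa,\delta)\le\kappa\|\omega\|_\infty+\delta\|\omega\|_2.\tag{4}$$

**Lemma 1**

*(a) For any contrast and $\kappa,\delta>0$, there is a function $\omega^*$ for which $\sup_{\mathcal G}|\theta(g)-E(\omega^*S_g)|$, $\kappa\|\omega^*\|_\infty$ and $\delta\|\omega^*\|_2$ are all at most $\Omega(\kappa,\delta)$.*

*(b) A bounded contrast has a bounded weight if and only if $\Omega(\kappa,0)=O(\kappa)$ as $\kappa\to0$.*

*(c) If $\lambda>0$, every bounded contrast has a weight, and $\Omega(\kappa,\delta)\le\lambda^{-1/2}\|w\|_2(\delta+\sqrt{d\kappa})$.*

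### 2.2 A Cheeger inequality for additive functions

On the direct sum of the spaces of centered functions in $L^2(P_\beta)$, define the self-adjoint operator $(Rg)_\beta=E(S_g\mid X_\beta)$. Its spectrum has end points $\lambda$ and $\Lambda$, and $0\le\lambda\le1\le\Lambda\le d$. Let $\lambda_e\le\Lambda_e$ be the end points of its essential spectrum, both taken to be 1 if the space has finite dimension. Clearly $\Lambda_e-\lambda_e\le\Lambda-\lambda$.

**Theorem 1** *Suppose that $\lambda>0$ and $\Lambda_e-\lambda_e\le2$. There is a constant $C$ such that, for all measurable $g$, all medians $c_\beta$ of $g_\beta(X_\beta)$ and all $t>0$,*

$$\sum_{\beta=1}^dE\min\{(g_\beta(X_\beta)-c_\beta)^2,t^2\}\le C\,E\min\{S_g(\mathbf X)^2,t^2\}.\tag{5}$$

*Moreover every bounded contrast has a weight with*

$$\|\omega\|_\infty\le C\|w\|_\infty,\qquad\|\omega\|_2\le C\|w\|_2.\tag{6}$$

*If $\Lambda-\lambda\le2$, then $C$ depends only on $d$ and $\lambda$.*

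If the other components were known, one would use the weight $w$ itself. Thus (6) says that not knowing them costs a constant factor in both variance and gross error sensitivity, uniformly over contrasts.

**Corollary 1** *Weights satisfying (6) exist in each of the following cases.*

*(a) $d=2$ and $\lambda>0$.*

*(b) $d\ge3$ and $\lambda\ge1-2/d$.*

*(c) $\lambda>0$ and the conditional expectation operators between distinct regressors are compact, as in Breiman and Friedman (1985).*

*(d) The contrast concerns $m_\alpha$, and the maximal correlation $\rho$ between $X_\alpha$ and the vector $\mathbf X_{(-\alpha)}$ is less than one. Here $C$ depends only on $\rho$, and not on $d$.*

### 2.3 Non-robustness beyond width two

**Theorem 2** *Let $0<\lambda_*<1$, $\Lambda_*>\lambda_*+2$ and $1/2<\gamma<1$. There exist $d$ and a design on $(0,1)^d$, with uniform marginals and an almost everywhere positive density, such that $\lambda_*\le\lambda\le\Lambda\le\Lambda_*$ and some bounded contrast satisfies*

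$$\Omega(\kappa,0)\ge c\,\kappa^\gamma\qquad(0<\kappa\le1)$$

*with $c>0$. This contrast has a weight but no bounded weight.*

Hence, for $0<\lambda_*<1<\Lambda_*$, a spectrum contained in $[\lambda_*,\Lambda_*]$ guarantees bounded influence in all dimensions if and only if $\Lambda_*-\lambda_*\le2$. An individual design with a wider spectrum may still have bounded weights, as Corollary 1 shows.

## 3. M estimation under an arbitrary design

### 3.1 Model specification

Let $P_m$ be the law of $(\mathbf X,Y)$ under (1). We work in the gross error model of Huber (1964), with outliers in both regressors and response.

- (A1) The observations are independent with law $(1-\varepsilon)P_m+\varepsilon Q$, where $m\in\mathcal G$, $0\le\varepsilon\le1/2$ and $Q$ is arbitrary.
- (A2) The error $e$ is symmetric about zero and independent of $\mathbf X$.
- (A3) The score $\Psi$ is odd and bounded, with two bounded derivatives and $\Psi'>0$. An example is $\Psi=\tanh$.

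Neither the design nor the error law is known, and no moments are assumed.

As a benchmark, let the design be known and the errors standard normal. The minimax risk $R_n(\varepsilon)$ is the infimum of the $r$ for which some estimator is within $r$ of $\theta(m)$ with probability at least $4/5$, for all $m\in\mathcal G$ and all $Q$.

### 3.2 Estimation procedure

Put $\nu_\alpha=\nu$ and $\nu_\beta=0$ for $\beta\ne\alpha$. For $\omega\in\mathbb R^n$, let $\|\omega\|_n^2=n^{-1}\sum\omega_i^2$, and measure the empirical failure of (3) by

$$I_n(\omega)=\sum_{\beta=1}^d\sup_t\Big|\frac1n\sum_{i=1}^n\omega_i1\{X_{i\beta}\le t\}-\nu_\beta(-\infty,t]\Big|.$$

Given $\kappa>0$ and $M\ge1$, there are three steps.

- Let $\tilde m$ minimize $n^{-1}\sum\varrho\{Y_i-S_g(\mathbf X_i)\}$ over $\mathcal G$, to within $1/n$, where $\varrho'=\Psi$. Denote the residuals by $r_i$ and put $\hat a=n^{-1}\sum\Psi'(r_i)$.
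- Let $\hat\omega$ be the minimizer of least Euclidean norm of
$$V(\omega)=M I_n(\omega)+n^{-1/2}\|\omega\|_n+\kappa\max_i|\omega_i|.$$
- Set
$$\hat\theta=\theta(\tilde m)+\frac1{n\hat a}\sum_{i=1}^n\hat\omega_i\Psi(r_i).$$

Both optimizations are convex and involve $O(nd)$ real variables. No multivariate smoothing is needed.

### 3.3 Asymptotic analysis

Write $\varepsilon_n=\varepsilon+n^{-2/3}$.

**Theorem 3** *Under (A1) to (A3), with $M=1$,*

$$\hat\theta-\theta(m)=O_p\big\{(1+\varepsilon_n/\kappa)\,\Omega(\kappa,n^{-1/2})\big\}$$

*as $n\to\infty$. For fixed $d$, $\Psi$ and error law, this is uniform over all designs, contrasts, $\kappa$, $\varepsilon$, $m$ and $Q$. Conversely, for all $n$ and $\varepsilon$,*

$$R_n(\varepsilon)\ge\tfrac12\,\Omega(\varepsilon,n^{-1/2}).$$

*In particular, if $\varepsilon\ge n^{-2/3}$, the choice $\kappa=\varepsilon$ attains the minimax rate $\Omega(\varepsilon,n^{-1/2})$ for every design.*

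Together with section 2, this gives the transition announced in the introduction. Constants may now depend on the design and the contrast, and upper bounds are for large $n$.

**Corollary 2**

*(a) If $\lambda>0$ and $\Lambda-\lambda\le2$, every bounded contrast has $R_n(\varepsilon)\asymp n^{-1/2}+\varepsilon$. The choice $\kappa=n^{-1/2}$ attains this rate for all $\varepsilon\le1/2$.*

*(b) The design and contrast of Theorem 2 have $R_n(0)\asymp n^{-1/2}$, but $R_n(\varepsilon)\ge c\,\varepsilon^\gamma$ for all $n$.*

*(c) If $\lambda>0$, every bounded contrast has $R_n(\varepsilon)\le C\sqrt\varepsilon$ for $\varepsilon\ge n^{-2/3}$. Thus the exponent in (b) cannot be taken below $1/2$.*

Remark: Theorems 1 and 3 are uniform in the contrast, so they cover kernel smoothing. Take $d\nu=\{K_h(t-x)-K_h(t-x')\}dt$ with a bounded compactly supported kernel, and let $X_\alpha$ have a density bounded below near $x$ and $x'$. Under the conditions of Theorem 1, with $h\to0$, $h\ge n^{-1/3}$ and $\kappa=(h/n)^{1/2}$, the error is $O_p\{(nh)^{-1/2}+\varepsilon/h\}$. This is the bound for a univariate M smoother.

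The next theorem shows that a bounded weight, even though it is unknown, leads to an estimator with a bounded influence expansion.

**Theorem 4** *Assume (A1) to (A3), and fix a design and a bounded contrast that has a bounded weight. Take $\kappa=n^{-1/2}$ and $M=\log n$. Then $\max_i|\hat\omega_i|=O_p(1)$ and $\hat\theta-\theta(m)=O_p(n^{-1/2}+\varepsilon)$. If $\varepsilon=o(n^{-1/2})$, then with $a=E\Psi'(e)$,*

$$\hat\theta-\theta(m)=\frac1{na}\sum_{i=1}^n\hat\omega_i\Psi\{Y_i-S_m(\mathbf X_i)\}+o_p(n^{-1/2})$$

*and*

$$\sqrt n\,\{\hat\theta-\theta(m)\}/\|\hat\omega\|_n\xrightarrow{\mathcal L}N\big(0,E\Psi^2(e)/a^2\big).$$

## 4. Examples

The weights of Theorem 1 can be bounded when the classical ones are not. Let $(X_1,X_2)$ be standard normal variables, jointly normal with correlation $\rho\in(0,1)$, and let $w(x_1)=\operatorname{sign}x_1$. Marginal integration against any density $q$ has the weight $w(x_1)q(x_2)/f(x_2\mid x_1)$, which is unbounded as $x_1\to\infty$.

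Projection methods correspond to the additive solution $h(x_1)-(Th)(x_2)$ of (3), where $T$ is the conditional expectation operator and $h=\sum_{k\ge0}T^{2k}w$. Each $T^{2k}w$ is positive on $(0,\infty)$ and tends to 1 at infinity, so this weight is unbounded too. A bounded score therefore does not give either method bounded influence for this contrast. By Corollary 1, Theorem 4 nevertheless applies.

With three regressors, bounded influence can be impossible for every method.

**Theorem 5** *Let $\mathbf X=(Z_1,Z_2,Z_1+Z_2)$, where $(Z_1,Z_2)$ has the spherical Student law with $p\in(1,2)$ degrees of freedom. Let $\theta(m)=\int m_1(x)\,x\varphi(x)\,dx$, where $\varphi$ is the standard normal density. Then $\lambda>0$, the contrast is bounded, and*

$$\Omega(\kappa,\delta)\asymp\delta+\kappa^{1/p}\qquad(0\le\kappa,\delta\le1).$$

*Consequently no bounded weight exists, and $R_n(\varepsilon)\asymp n^{-1/2}+\varepsilon^{1/p}$ for $n^{-2/3}\le\varepsilon\le1/2$ and large $n$.*

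The linear relation among these regressors involves functions of infinite variance, so it does not affect (2). Its truncations are violated only on rare events, and outliers can cover those events. Appending independent regressors gives such an example for every $d\ge3$.

## Appendix

### A.1 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. We write $[y]_t=\max\{-t,\min(y,t)\}$. Every element of $\mathcal G$ is a pointwise limit of rational step functions in $\mathcal G$, so the suprema below are measurable and $\tilde m$ can be chosen measurably.

Integration by parts gives the first inequality below, and the test functions $\pm\frac12 1\{x<t\}$ give the second:

$$\sup_{\mathcal G}\Big|\theta(g)-\frac1n\sum_i\omega_iS_g(\mathbf X_i)\Big|\le I_n(\omega)\le2\sup_{\mathcal G}\Big|\theta(g)-\frac1n\sum_i\omega_iS_g(\mathbf X_i)\Big|.\tag{A.1}$$

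For fixed points $\mathbf x_i$ and independent centered variables $\xi_i$,

$$E\sup_{\mathcal G}\Big|\sum_i\xi_iS_g(\mathbf x_i)\Big|\le2d\Big(\sum_iE\xi_i^2\Big)^{1/2}.\tag{A.2}$$

To see this, order the points along each coordinate, sum by parts, and apply Doob's inequality.

Let $\mathcal F=\{2S_g:g\in\mathcal G\}$. We use two results of van der Vaart and Wellner (1996). By their Theorem 2.7.5, uniformly bounded monotone functions have $L^2$ bracketing entropy at most $C/r$ at radius $r$, under every probability law. The same then holds for $\mathcal F$. By their Lemma 3.4.2, the empirical process of a uniformly bounded class with $L^2$ norms below $r$ has expected supremum at most $CJ(1+J/(r^2\sqrt n))$, where $J=\int_0^r(1+\text{bracketing entropy})^{1/2}$.

Let $\mathbb E_n$ denote the average over $n$ independent copies of a random element $U$ containing $\mathbf X$. Let $\phi(U,t)$ be uniformly Lipschitz in $t$, with $\phi(U,0)=0$. Then, for each $c>0$,

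$$\sup_{f\in\mathcal F}\big[\,|(\mathbb E_n-E)\phi(U,f(\mathbf X))|-c\|f\|_2^2\,\big]=O_p(n^{-2/3}),\tag{A.3}$$

with constants depending only on $c$, $d$ and the Lipschitz constant.

Indeed, composition with $\phi$ preserves the entropy bound. So for $r\ge n^{-1/3}$, the expected supremum of the first term over $\|f\|_2\le r$ is at most $C(r/n)^{1/2}$. Put $r_j=2^j\sqrt x\,n^{-1/3}$ with $x\ge1$. If the left side of (A.3) exceeds $cxn^{-2/3}$, then for some $j\ge0$ the supremum of the first term over $\|f\|_2\le r_j$ exceeds $cr_j^2/4$. This has probability at most $C\sum_jn^{-1/2}r_j^{-3/2}\le Cx^{-3/4}$.

### A.2 Proof of Lemma 1

(a) Give the span of $\mathcal G$ the norm $|g|$ whose unit ball is $\mathcal G$. On $L^1(P)$ put

$$q(f)=\inf_{f=u+v}\max(\|u\|_1/\kappa,\ \|v\|_2/\delta).$$

With $\Omega=\Omega(\kappa,\delta)$, homogeneity gives $|\theta(g)|\le\Omega\max\{|g|,q(S_g)\}$. By the Hahn–Banach theorem, $(g,S_g)\mapsto\theta(g)$ extends to a linear functional on all pairs $(g,f)$ with $|\Phi(g,f)|\le\Omega\max\{|g|,q(f)\}$. Then $\Phi(0,f)=E(\omega^*f)$, where $\|\omega^*\|_\infty\le\Omega/\kappa$ and $\|\omega^*\|_2\le\Omega/\delta$. Finally, $\theta(g)-E(\omega^*S_g)=\Phi(g,0)$.

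(b) Necessity follows from (4). Conversely, apply the bound on $\Omega$ to small multiples of $g$. This gives $|\theta(g)|\le C\|S_g\|_1$ on the span of $\mathcal G$. The Hahn–Banach theorem yields a bounded $\omega$ with $E(\omega S_g)=\theta(g)$ on this span. The span contains the indicators of the half-lines $[t,\infty)$, so (3) holds.

(c) Since $Ew=0$, inequality (2) gives $|\theta(g)|\le\lambda^{-1/2}\|w\|_2\|S_g\|_2$, and the Riesz theorem provides a weight. If $g$ is admissible in the definition of $\Omega$, then

$$\|S_g\|_2^2=E(S_gu)+E(S_gv)\le d\kappa+\delta\|S_g\|_2.$$

Hence $\|S_g\|_2\le\delta+\sqrt{d\kappa}$. ∎

### A.3 Proof of Theorem 1

**Step 1: an inequality between real numbers.** For real $y_1,\dots,y_d$, let $b_\beta=[y_\beta]_t$ and $s=\min(|\sum y_\beta|,t)$. We claim that

$$\Big(\sum|b_\beta|\Big)^2-\Big(1+\frac2d\Big)\Big(\sum b_\beta\Big)^2\ge2\sum b_\beta^2-4s\sum|b_\beta|.\tag{A.4}$$

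Let $A$ and $B$ be the sums of the positive and of the negative parts of the $b_\beta$. By symmetry assume $A\ge B$, and let $b^*\le t$ be the largest positive part.

The negative parts of the $y_\beta$ sum to at least $b^*-|\sum y_\beta|$, and $B$ is at least the minimum of that sum and $t$. Also $B\ge0\ge b^*-t$. Therefore $B\ge b^*-s$. This has two consequences:

$$\sum b_\beta^2\le b^*A+B^2\le(B+s)A+B^2,\qquad B\ge\frac{A-B}d-s.$$

Using them in turn,

$$4AB-2\sum b_\beta^2\ge2B(A-B)-2sA\ge\frac2d(A-B)^2-4sA.$$

Since $4AB=(A+B)^2-(A-B)^2$, this proves (A.4).

**Step 2: use of both ends of the spectrum.** For bounded functions $b_\beta(X_\beta)$, put $N=\sum Eb_\beta^2$ and $L=\sum E|b_\beta|$. We claim that, for a constant $K$,

$$E\Big(\sum|b_\beta|\Big)^2-\Big(1+\frac2d\Big)E\Big(\sum b_\beta\Big)^2\le\Big(2-\frac\lambda d\Big)N+KL^2.\tag{A.5}$$

By (2), the first expectation is at most $\Lambda N+L^2$ and the second is at least $\lambda(N-L^2)$. If $\Lambda-\lambda\le2$, this gives (A.5) with $K=3$.

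In general, let $\zeta=\lambda/(6d)$. The spectral projection $\Pi$ of $R$ on the complement of $[\lambda_e-\zeta,\Lambda_e+\zeta]$ has finite rank. Approximating an orthonormal basis of its range by bounded functions gives $d\|\Pi h\|^2\le\zeta\|h\|^2+K'(\sum\|h_\beta\|_1)^2$. Since $0\le R\le d$, it follows that

$$(\lambda_e-2\zeta)\|h\|^2-K'\Big(\sum\|h_\beta\|_1\Big)^2\le\langle Rh,h\rangle\le(\Lambda_e+2\zeta)\|h\|^2+K'\Big(\sum\|h_\beta\|_1\Big)^2.$$

Apply the upper bound to the centered $|b_\beta|$ and the lower bound to the centered $b_\beta$. In both cases $N-L^2\le\|h\|^2\le N$ and $\sum\|h_\beta\|_1\le2L$. Since $\lambda_e\ge\lambda$, the resulting coefficient of $N$ is at most $2-2\lambda/d+6\zeta$. This proves (A.5).

**Step 3: two bounds at each scale.** Take $y_\beta=g_\beta(X_\beta)-c_\beta$ and $b_\beta=[y_\beta]_t$, and write $N(t),L(t)$ for the quantities of Step 2. Put

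$$\sigma(t)^2=E\min(S_g^2,t^2),\qquad\pi(t)=\sum_\beta P(|y_\beta|>t),\qquad\bar c=\sum_\beta c_\beta.$$

We must show $N(t)\le C\sigma(t)^2$. Note that $N$ and $\sigma$ are nondecreasing, while $\sigma(t)/t$ is nonincreasing.

We have $\sum y_\beta=S_g-\bar c$, and $\min(|\cdot|,t)$ is subadditive. Taking expectations gives $\min(|\bar c|,t)\le\sigma(t)+L(t)$, and then $\|s\|_2\le2\sigma(t)+L(t)$. Comparing (A.4) with (A.5), we obtain $(\lambda/d)N\le KL^2+4(2\sigma+L)\sqrt{dN}$. Hence

$$N(t)\le C_1\{\sigma(t)^2+L(t)^2\}.\tag{A.6}$$

Next, $b_\beta$ has median zero, so $Eb_\beta^2\le2\operatorname{Var}b_\beta$. Let $c'=[-\bar c]_{dt}$. We always have $|\sum b_\beta-c'|\le2dt$. When all $|y_\beta|\le t$, we also have $|\sum b_\beta-c'|\le|S_g|$. Thus

$$\frac\lambda2N(t)\le E\Big(\sum b_\beta-c'\Big)^2\le4d^2\{\sigma(t)^2+t^2\pi(t)\},$$

that is,

$$N(t)\le C_2\{\sigma(t)^2+t^2\pi(t)\}.\tag{A.7}$$

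**Step 4: combining the scales.** Let $\eta=1/(4C_1)$ and $t_0=\inf\{t\ge0:\pi(t)\le\eta\}$. By right continuity, $\pi(t_0)\le\eta$. The Cauchy–Schwarz inequality then gives $L(t)\le dt_0+\sqrt{\eta N(t)}$. Substituting in (A.6),

$$N(t)\le C_3\{\sigma(t)^2+t_0^2\}\qquad\text{for all }t.\tag{A.8}$$

If $t_0=0$, we are done. Otherwise $N(t_0)\ge\eta t_0^2$, because $\pi(t)>\eta$ for $t<t_0$.

Let $t_j=2^jt_0$, and fix an integer $J\ge4C_2C_3/\eta$. Summing a geometric series gives $\sum_{j=1}^Jt_j^2\pi(t_j)\le2N(t_J)$. So some $j\le J$ has $t_j^2\pi(t_j)\le2N(t_J)/J$. For this $j$, (A.7) and (A.8) yield

$$\eta t_0^2\le N(t_j)\le C\sigma(t_J)^2+\frac{2C_2C_3}Jt_0^2\le C4^J\sigma(t_0)^2+\frac\eta2t_0^2.$$

Hence $t_0\le C\sigma(t_0)$. For $t\ge t_0$, (5) now follows from (A.8). For $t<t_0$, it follows from $N(t)\le dt^2$ and $\sigma(t)/t\ge\sigma(t_0)/t_0$. All constants depend only on $d$, $\lambda$ and $K$.

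**Step 5: the weights.** Huber's function has the two representations

$$H_t(x)=\sup_{|z|\le t}(2xz-z^2)=t\int_t^\infty\min(x^2,r^2)\,r^{-2}dr.$$

By the second and (5), $EH_t(y_\alpha)\le C\,EH_t(S_g)$. By the first, $H_t(u+v)\le v^2+2t|u|$. Let $g$ be bounded, $S_g=u+v$, $\tau>0$ and $t=\tau\|w\|_\infty$. Taking $z=\tau w$ in the first representation gives

$$2\tau\theta(g)\le EH_t(y_\alpha)+\tau^2\|w\|_2^2\le C(\|v\|_2^2+2\tau\|w\|_\infty\|u\|_1)+\tau^2\|w\|_2^2.$$

Divide by $2\tau$ and optimize in $\tau$ to obtain

$$\theta(g)\le C\inf_{S_g=u+v}\big(\|w\|_\infty\|u\|_1+\|w\|_2\|v\|_2\big).$$

The infimum defines a seminorm on $L^1(P)$. Extend $S_g\mapsto\theta(g)$ to $L^1(P)$ under this bound. The function representing the extension is a weight satisfying (6). ∎

### A.4 Proof of Corollary 1

For two variables with maximal correlation $\rho$, we have $\lambda=1-\rho$ and $\Lambda=1+\rho$. This gives (a). The proof of Theorem 1 does not use that the regressors are real valued, so it applies to the pair $(X_\alpha,\mathbf X_{(-\alpha)})$. This gives (d).

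For (b), the quadratic form $\operatorname{Var}S_g-\lambda\sum\operatorname{Var}g_\beta$ is nonnegative, and it equals $(1-\lambda)\operatorname{Var}g_\beta$ when only $g_\beta$ is nonzero. By the Cauchy–Schwarz inequality it is at most $d(1-\lambda)\sum\operatorname{Var}g_\beta$. So $\Lambda-\lambda\le d(1-\lambda)\le2$.

In case (c), $R$ is a compact perturbation of the identity, so $\lambda_e=\Lambda_e=1$. ∎

### A.5 Proof of Theorem 2

Choose $p\in(1/\gamma,2)$ and $\ell$ with $\lambda_*<\ell<\min(1,\Lambda_*-2)$. It suffices to check (2) for bounded $g$.

**Step 1: a measure on vectors with zero sum.** Let $d\ge3$, $r=d-1$ and $\pi_j=r^{-pj}$. Define a finite measure $\mu$ on $\mathbb Z^d$ by adding two pieces for each $j\ge0$.

- *Pairs*, of total mass $\pi_j$. An ordered pair of distinct coordinates is chosen uniformly and given the values $r^j$ and $-r^j$. The other coordinates are zero.
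- *Stars*, of total mass $2\ell\pi_j/d^2$. A coordinate $\beta$ and a sign $s$ are chosen uniformly. Coordinate $\beta$ equals $-sr^{j+1}$ and all the others equal $sr^j$.

The measure is invariant under permutations and under a global change of sign. The coordinates always sum to zero, and $\mu\{\max_\beta|x_\beta|>T\}\le CT^{-p}$.

Let $g_\beta(0)=0$ for all $\beta$. Denote by $z_{js}$ and $v_{js}$ the mean and variance of the $d$ numbers $g_\beta(sr^j)$, and put

$$N=\sum_{j,s}\pi_j(z_{js}^2+v_{js}).$$

In what follows, $o(1)$ refers to $d\to\infty$ and is uniform in $g$.

The pairs contribute exactly $N$ to $\sum_\beta\int g_\beta^2d\mu$. The stars contribute at most $\ell(d+r^p)d^{-2}N$, which is $o(1)N$ because $p<2$.

To $\int S_g^2d\mu$, the pairs of level $j$ contribute

$$\pi_j\big\{(z_{j+}+z_{j-})^2+v_{j+}+v_{j-}-2k_j/(d-1)\big\},$$

where $k_j$ is the covariance of the two lists of numbers, so that $2|k_j|\le v_{j+}+v_{j-}$. On a star,

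$$S_g=d\,z_{js}+\{g_\beta(-sr^{j+1})-g_\beta(sr^j)\}.$$

Over all stars, the square of the first term integrates to $\ell\sum_{j,s}\pi_jz_{js}^2$. The square of the second integrates to at most $2\ell(1+r^p)d^{-2}N=o(1)N$. By the Cauchy–Schwarz inequality,

$$\int S_g^2d\mu=\sum_j\pi_j\big\{(z_{j+}+z_{j-})^2+\ell(z_{j+}^2+z_{j-}^2)+v_{j+}+v_{j-}\big\}+o(1)N.$$

The sum lies between $\ell N$ and $(2+\ell)N$. We can therefore fix $d$ so that $\int S_g^2d\mu/\sum_\beta\int g_\beta^2d\mu$ stays in a compact subinterval of $(\lambda_*,\Lambda_*)$. Normalize $\mu$ to be a probability.

**Step 2: a design with positive density.** Let each coordinate take values in the set of states $0$ and $(k,y)$, with $k\ge1$ and $y=\pm r^j$. Let $\mu_k$ be the copy of $\mu$ in which every nonzero value $y$ is relabelled $(k,y)$, and put $\mu^*=\sum_k2^{-k}\mu_k$. For $g$ vanishing at the state 0, the ratio of Step 1 under $\mu^*$ is a weighted average of the ratios under the $\mu_k$. It stays in the same subinterval.

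Let $\tau$ be the law on states that gives $(k,y)$ its marginal mass under $\mu^*$ multiplied by $\exp(-2^k)$, and gives the remaining mass to 0. For small $\eta>0$, put

$$P'=(1-\eta-\eta^2)\delta_{\mathbf 0}+\eta\mu^*+\eta^2\tau^{\otimes d}.$$

Every configuration has positive probability. If $N^*=\sum_\beta\int g_\beta^2d\mu^*$, then $\sum_\beta\int g_\beta^2d\tau\le N^*$ and $\int S_g^2d\tau^{\otimes d}\le dN^*$. So the last term of $P'$ changes the ratio by $O(\eta)$.

The functions $g_\beta$ and $S_g$ vanish outside an event of probability at most $2\eta$. Their variances therefore lie between $1-2\eta$ and 1 times their second moments. Subtracting constants reduces any $g$ to the case $g_\beta(0)=0$. Hence, for small $\eta$, (2) holds under $P'$ with constants $\lambda_*$ and $\Lambda_*$.

Assign to each state a subinterval of $(0,1)$ whose length is its marginal probability. Take these intervals disjoint, and place those with the same label $k$ next to each other in increasing order of $y$. Given the states, draw the $X_\beta$ independently and uniformly from their intervals. This design has uniform marginals and a positive density. By the conditional variance formula, the extra randomization adds the same amount to $\operatorname{Var}S_g$ and to $\sum\operatorname{Var}g_\beta$. Since $\lambda_*<1<\Lambda_*$, the bounds persist.

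**Step 3: the contrast.** Take $\alpha=1$. Let $w=\operatorname{sign}y$ on the interval of $(k,y)$, and $w=0$ on that of 0. By symmetry $Ew=0$.

Given $k\ge1$ and $T\ge1$, let every $g_\beta$ equal $[y]_T/(5T)$ on the interval of $(k,y)$, and vanish on all intervals not labelled $k$. Its right-continuous version has supremum $1/5$ and variation $4/5$, so $g\in\mathcal G$.

Under $\mu^*$, the sum $S_g$ vanishes unless some $|y|$ exceeds $T$. Under $\tau^{\otimes d}$, it vanishes unless some coordinate has label $k$. Also $wg_1=|g_1|$. Therefore

$$\|S_g\|_1\le C\{T^{-p}+\exp(-2^k)\},\qquad\theta(g)\ge c\,2^{-k}/T.$$

For small $\kappa$, choose $T\asymp\kappa^{-1/p}$ and $2^k\asymp\log(1/\kappa)$ so that $\|S_g\|_1\le\kappa$. Then

$$\Omega(\kappa,0)\ge c\,\kappa^{1/p}/\log(1/\kappa)\ge c\,\kappa^\gamma.$$

Monotonicity extends the bound to all $\kappa\le1$. The last assertion follows from Lemma 1 (b) and (c). ∎

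### A.6 Proof of Theorem 3

Generate a clean sample $(\mathbf X_i^0,e_i)$ and independent Bernoulli$(\varepsilon)$ variables $\chi_i$. Observation $i$ is replaced by an independent draw from $Q$ when $\chi_i=1$. The proportion $\bar\chi$ of replaced observations is $O_p(\varepsilon_n)$. We use (A.3) with $U=(\mathbf X^0,e,\chi)$. The norm $\|\cdot\|_n$ refers to the observed regressors.

**The preliminary fit.** Let $\Delta=S_m-S_{\tilde m}\in\mathcal F$ and $\phi(U,t)=\varrho(e+t)-\varrho(e)$. Since $\varrho$ is Lipschitz, the definition of $\tilde m$ gives $\mathbb E_n\phi(U,\Delta)\le1/n+C\bar\chi$.

We have $E\Psi(e)=0$ and $a_0=\min_{|t|\le2d}E\Psi'(e+t)>0$. Hence $E\phi(U,f)\ge a_0\|f\|_2^2/2$ on $\mathcal F$. By (A.3) with $c=a_0/4$, we get $\|\Delta\|_2^2=O_p(\varepsilon_n)$. Applying (A.3) again with $\phi=\min(t^2,4d^2)$ gives

$$\|\Delta\|_n^2=O_p(\varepsilon_n).$$

It follows that $\hat a-a=O_p(\varepsilon_n^{1/2})$, where $a=E\Psi'(e)$. Also

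$$\hat a\ge\frac1n\sum_i(1-\chi_i)\min_{|t|\le2d}\Psi'(e_i+t),$$

so $1/\hat a=O_p(1)$.

**The expansion.** With $\Delta_i=\Delta(\mathbf X_i)$,

$$\hat\theta-\theta(m)=\Big\{\frac1n\sum_i\hat\omega_i\Delta_i-\theta(m-\tilde m)\Big\}+\frac1{n\hat a}\sum_i\hat\omega_i\{\Psi(r_i)-\hat a\Delta_i\}.$$

By (A.1), the first term is at most $2I_n(\hat\omega)$ in absolute value. For replaced observations, $\Psi(r_i)-\hat a\Delta_i$ is bounded. For the others it equals

$$\Psi(e_i)+\{\Psi'(e_i)-a\}\Delta_i+(a-\hat a)\Delta_i+O(\Delta_i^2).$$

Consequently

$$\hat\theta-\theta(m)=\frac{T_1+T_2}{\hat a}+O\{I_n(\hat\omega)\}+\max_i|\hat\omega_i|\,O_p(\varepsilon_n),\tag{A.9}$$

where

$$T_1=\frac1n\sum_{\chi_i=0}\hat\omega_i\Psi(e_i),\qquad T_2=\frac1n\sum_{\chi_i=0}\hat\omega_i\{\Psi'(e_i)-a\}\Delta_i.$$

Condition on the $\chi_i$ and the observed regressors. Then $\hat\omega$ is fixed, and the $e_i$ remain independent with their original law. Chebyshev's inequality for $T_1$ and (A.2) for $T_2$ show that both are $\|\hat\omega\|_nO_p(n^{-1/2})$. Thus, for any $M\ge1$,

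$$\hat\theta-\theta(m)=(1+\varepsilon_n/\kappa)\,V(\hat\omega)\,O_p(1).\tag{A.10}$$

**The value of the program.** Take $\omega^*$ from Lemma 1 (a) with $\delta=n^{-1/2}$, and put

$$\omega_i^0=(1-\chi_i)\,\omega^*(\mathbf X_i^0)/(1-\varepsilon).\tag{A.11}$$

The variables $\omega_i^0S_g(\mathbf X_i)$ are independent with mean $E(\omega^*S_g)$. By symmetrization and (A.2), the expected supremum over $\mathcal G$ of their centered average, in absolute value, is at most $Cn^{-1/2}\|\omega^*\|_2$.

Now (A.1) and the three bounds of Lemma 1 (a) give $EV(\omega^0)\le C\Omega(\kappa,n^{-1/2})$ for $M=1$. Since $V(\hat\omega)\le V(\omega^0)$, the upper bound follows from (A.10).

**The lower bound.** Let $g\in\mathcal G$ and $S_g=u+v$, with $\|u\|_1\le\varepsilon$ and $\|v\|_2\le n^{-1/2}$. Write $F_f$ for the law of $(\mathbf X,f(\mathbf X)+e)$ with standard normal $e$. The measures

$$D_+=(F_{S_g}-F_v)_+,\qquad D_-=(F_v-F_{S_g})_+$$

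have the same mass, which is at most $\|u\|_1\le\varepsilon$. Choose a nonnegative measure $D$ and probabilities $Q_0,Q_1$ such that

$$\varepsilon Q_0=(1-\varepsilon)D_++D,\qquad\varepsilon Q_1=(1-\varepsilon)D_-+D.$$

Then

$$(1-\varepsilon)F_{S_g}+\varepsilon Q_1=(1-\varepsilon)F_v+\varepsilon Q_0.$$

By convexity, the Kullback–Leibler divergence of this law from $(1-\varepsilon)F_0+\varepsilon Q_0$ is at most $\|v\|_2^2/2\le1/(2n)$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$. Any test between $m=g$ and $m=0$ thus errs with probability at least $1/4$ under one of them. Hence $R_n(\varepsilon)\ge\theta(g)/2$. ∎

### A.7 Proof of Corollary 2

Since $\nu\ne0$, some $g\in\mathcal G$ has $\theta(g)>0$. Its multiples show that

$$\Omega(\kappa,\delta)\ge c(\kappa+\delta)\qquad(0\le\kappa,\delta\le1).\tag{A.12}$$

Part (a) follows from (A.12), (4) and Theorems 1 and 3. In (b), take a weight $\omega$ from Lemma 1 (c). For $\varepsilon=0$, the estimator $n^{-1}\sum\omega(\mathbf X_i)Y_i$ is unbiased with variance $O(1/n)$. The lower bounds follow from (A.12) and Theorems 2 and 3. Part (c) follows from Lemma 1 (c) and Theorem 3 with $\kappa=\varepsilon$. ∎

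### A.8 Proof of Theorem 4

Define $\omega^0$ by (A.11), where $\omega^*$ is now a bounded weight. Consider corrections $\xi\in\mathbb R^n$ with $|\xi_i|\le1-\chi_i$. The minimax theorem gives

$$\min_\xi\sup_{\mathcal G}\Big\{\theta(g)-\frac1n\sum_i(\omega_i^0+\xi_i)S_g(\mathbf X_i)\Big\}=\sup_{\mathcal G}\{\theta(g)-\mathbb E_n\phi(U,S_g)\},$$

where $\phi(U,t)=\omega^0t+(1-\chi)|t|$. It applies because the expression is affine in each argument, and $g$ enters only through a point of a bounded convex subset of $\mathbb R^{n+1}$.

We have

$$E\phi(U,S_g)=\theta(g)+(1-\varepsilon)\|S_g\|_1\ge\theta(g)+\|S_g\|_2^2/(2d).$$

So the minimax value is $O_p(n^{-2/3})$ by (A.3). By (A.1), some uniformly bounded vector therefore has $I_n=O_p(n^{-2/3})$. Hence $V(\hat\omega)=O_p(n^{-1/2})$, which implies

$$\max_i|\hat\omega_i|=O_p(1),\qquad I_n(\hat\omega)=o_p(n^{-1/2}).$$

The rate follows from (A.10).

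Now let $\varepsilon=o(n^{-1/2})$, and condition as in A.6. Replace $\Delta$ by $f\in\mathcal F$ in $\sqrt n\,T_2$. The resulting process is sub-Gaussian for the metric $C\max_i|\hat\omega_i|\,\|\cdot\|_n$. Dudley's inequality and the entropy bound of A.1 show that its expected supremum over $\|f\|_n\le r\le1$ is at most $C\max_i|\hat\omega_i|\sqrt r$. Since $\|\Delta\|_n=o_p(1)$, we get $T_2=o_p(n^{-1/2})$.

The expansion follows from (A.9), because $\hat a\to a$ in probability and the replaced observations contribute $O_p(\varepsilon_n)$ to the stated sum.

Finally, for a fixed $g\in\mathcal G$ with $\theta(g)>0$, we have $d\|\hat\omega\|_n\ge\theta(g)-I_n(\hat\omega)$. So $\|\hat\omega\|_n$ is bounded away from zero in probability. Lindeberg's theorem, applied conditionally to $T_1$, gives the normal limit. ∎

### A.9 Proof of Theorem 5

The density $f$ of $(Z_1,Z_2)$ satisfies $f(z)\asymp(1+|z|)^{-p-2}$. The contrast is bounded, because $x\varphi(x)$ decays faster than the density of $Z_1$.

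**Positivity of $\lambda$.** Up to constant factors, $f$ is bounded above and below by the density of the mixture $\sum_{j\ge0}\pi_jN(0,4^jI)$, where $\pi_j\propto2^{-pj}$. Variances under the two laws are comparable, so we work with the mixture. We may take $g$ bounded.

Under component $j$, the regressors are normal with correlations $0$, $2^{-1/2}$ and $2^{-1/2}$. The $k$th entrywise power of their correlation matrix has eigenvalues $1$ and $1\pm2^{(1-k)/2}$. These exceed $1/4$ for $k\ge2$. Let $D_{\beta j}$ be the $L^2$ distance from $g_\beta$ to the affine functions under component $j$. Expansion in Hermite polynomials gives

$$\operatorname{Var}S_g\ge\sum_j\pi_j\operatorname{Var}_jS_g\ge\frac14\sum_{\beta,j}\pi_jD_{\beta j}^2.$$

Fix $\beta$, and let $a_j+b_jx$ be the best affine approximation under component $j$. The marginal density under component $j$ is at most twice that under component $j+1$. Hence $|a_j-a_{j+1}|$ and $2^j|b_j-b_{j+1}|$ are at most $E_j=D_{\beta j}+\sqrt2D_{\beta,j+1}$.

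Since $g_\beta$ is bounded, $b_j\to0$. Sum the increments of the intercepts from zero, and those of the slopes from infinity. This gives

$$\sqrt{\pi_j}\,|a_j-a_0|\le\sum_{i<j}2^{-p(j-i)/2}\sqrt{\pi_i}\,E_i,\qquad\sqrt{\pi_j}\,2^j|b_j|\le\sum_{i\ge j}2^{-(1-p/2)(i-j)}\sqrt{\pi_i}\,E_i.$$

Both kernels are summable because $0<p<2$. By Young's convolution inequality,

$$E(g_\beta-a_0)^2\le C\sum_j\pi_j\{D_{\beta j}^2+(a_j-a_0)^2+4^jb_j^2\}\le C\sum_j\pi_jD_{\beta j}^2.$$

Summing over $\beta$ proves $\lambda>0$.

**Lower bound on $\Omega$.** For $T\ge1$, let $h(x)=[x]_T/(3T)$ and $g=(h,h,-h)\in\mathcal G$. The sum $S_g$ vanishes when $|Z_1|,|Z_2|\le T/2$, so $\|S_g\|_1\le CT^{-p}$. Also $\theta(g)\ge c/T$. Hence $\Omega(\kappa,0)\ge c\kappa^{1/p}$, and (A.12) supplies the term $\delta$.

**Upper bound on $\Omega$.** Let $\mathbf N=(N_1,N_2)$ be standard normal with density $\varphi_2$, and regard $S_g$ as a function of $z\in\mathbb R^2$. For $g\in\mathcal G$, put $b(r)=E\{N_1g_1(rN_1)\}/r$. Then $b(1)=\theta(g)$ and $|b(T)|\le1/T$. Differentiating the normal density gives

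$$b'(r)=r^{-2}E\{(N_1^3-3N_1)g_1(rN_1)\}.$$

Let $q(\mathbf N)=(N_1^3-3N_1)-(N_1^2-1)N_2$. Its conditional mean is $N_1^3-3N_1$ given $N_1$, and zero given $N_2$. It is also zero given $W=(N_1+N_2)/\sqrt2$, since both terms have conditional mean $2^{-3/2}(W^3-3W)$. Therefore $b'(r)=r^{-2}E\{q(\mathbf N)S_g(r\mathbf N)\}$. Integrating from 1 to $T$,

$$\theta(g)=b(T)+E(\omega_TS_g),\qquad\omega_T(z)=-\frac1{f(z)}\int_1^Tr^{-4}(q\varphi_2)(z/r)\,dr.$$

Since $|q\varphi_2|(y)\le C(1+|y|)^{-5}$, the integral is at most $C\int_1^Tr(r+|z|)^{-5}dr$ in absolute value. Hence

$$|\omega_T(z)|\le C(1+|z|)^{p-1}\min\{1,\ T^2(1+|z|)^{-2}\}.$$

Thus $\|\omega_T\|_\infty\le CT^{p-1}$. Also $\|\omega_T\|_2\le C$, because $2p-2<p$. We conclude that

$$\Omega(\kappa,\delta)\le T^{-1}+C\kappa T^{p-1}+C\delta.$$

Take $T=\kappa^{-1/p}$, or let $T\to\infty$ if $\kappa=0$. The remaining assertions follow from Lemma 1 (b) and Theorem 3. ∎
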